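# A Short Analysis of the Karpinski–Zelikovsky Algorithm for the Network and Rectilinear Steiner Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karpinski and Zelikovsky showed that their combined algorithm, with components of at most four terminals, has performance ratio at most 253/144 ≈ 1.757 in graphs and 19/15 ≈ 1.267 in the rectilinear plane. We give a simpler proof of both bounds and lower the first to 221/126 ≈ 1.754. The only result on Steiner trees that we assume is Hwang's description of rectilinear full components.

## 1 Introduction

Let $S$ be a finite set of *terminals* in a metric space with distance $d$. A *Steiner tree* is a tree whose vertices include $S$, and $s$ denotes the least length of such a tree. An algorithm has *performance ratio* at most $\rho$ if its output is never longer than $\rho s$. In the network problem (NSP) the metric is given by shortest paths in a graph. In the rectilinear problem (RSP) it is the $L_1$ metric of the plane.

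A minimum spanning tree (MST) of $S$ gives ratio 2 for NSP and $3/2$ for RSP [10]. Zelikovsky [18] reached $11/6$ for NSP using triples of terminals. The heuristic of Berman and Ramaiyer [3], with quadruples, gives $16/9$ for NSP and $61/48$ for RSP [2]. Karpinski and Zelikovsky [11] introduced the loss of a component and obtained $253/144$ and $19/15$ by running this heuristic twice.

Other algorithms have since achieved better ratios. For NSP these include $5/3+\varepsilon$ by a randomized algebraic method [13], $1.55$ [15], $\ln4+\varepsilon$ [6, 17] and recently $1.288$ [12]. RSP has an approximation scheme [1]. Apart from [13], these results need much larger subproblems. For example, the bound of [15] is $1.883$ for quadruples [4]. None of them analyzes the algorithm of [11], and we know of no proof for it other than that of its authors.

We keep that algorithm, and the reduction in [11] of its ratio to four spanning tree bounds. We simplify the proofs of those bounds.

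- For NSP, [11] uses induction with a strengthened hypothesis. We use one random partition of the optimal tree. It also improves the key constant $15/8$, described there as tight, to $13/7$.
- For RSP, [11] cuts a component into Steiner segments, splits each segment into three parts, and builds spanning trees for the possible shapes of the parts. It also needs two inequalities from [2]. We start from the left-to-right path through the terminals and add up the savings of replacements that involve at most three consecutive edges. Neither the segments nor the results of [2] are needed.

Sections 2 and 3 describe the algorithm and prove the reduction, so that the paper can be read on its own. Section 4 treats NSP and Section 5 treats RSP. The main results are Theorems 2 and 5. The ratio $1.648$ announced in [11] concerns large components, and we recover it by a different algorithm at the end of Section 4.

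## 2 The Heuristic of Berman and Ramaiyer

A *tuple* is a set $z\subseteq S$ with $|z|\ge2$. A *$k$-tree* on a $k$-tuple $z$ has leaf set $z$ and inner vertices of degree three, called *Steiner points*. Different vertices may occupy the same point of the space. Let $d(z)$ be the least length of such a tree. For real weights $u$ on pairs of terminals, $\mathrm{mst}_u(z)$ is the weight of an MST of $z$.

Let $D$ be a connected weighted graph on $S$. The *bottleneck weight* $u_D(p,q)$ is the least $\theta$ such that edges of weight at most $\theta$ connect $p$ to $q$. Adding an edge $pq$ of this weight changes the MST weight of neither $D$ nor any contraction of $D$. Also
$$\mathrm{mst}(D)=\mathrm{mst}(D/z)+\mathrm{mst}_{u_D}(z).\tag{1}$$
Indeed, suppose $z$ meets $j$ components of the graph of edges of weight at most $\theta$. Contracting $z$ lowers the number of MST edges heavier than $\theta$ by $j-1$, which is the number of such edges in a $u_D$-MST of $z$. By (1), adding a spanning tree of $z$ of weight $w$ lowers $\mathrm{mst}(D)$ by at least $\mathrm{mst}_{u_D}(z)-w$.

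Up to bookkeeping, the heuristic of [3] with *prices* $c(z)$ is as follows.

*Evaluation.* Start from the complete graph $D=D_0$ on $S$ with weights $d$. Scan all triples and then all quadruples $z$. If the gain $g=\mathrm{mst}_{u_D}(z)-c(z)$ is positive, add to $D$ a $u_D$-MST of $z$ with each weight lowered by $g$. Let the $j$th addition have tuple $z_j$, gain $g_j$ and resulting graph $D_j$.

*Selection.* Start from an empty list $\Lambda$ and take the indices $j$ in reverse order. Compute an MST of $D_j/\Lambda$, in which each listed tuple is contracted. Put $z_j$ in $\Lambda$ if this MST contains all edges of the $j$th addition.

The output consists of trees realizing the prices of the tuples in $\Lambda$, together with an MST of $D_0/\Lambda$. Let $m_2,m_3,m_4$ be the values of $\mathrm{mst}(D)$ at the start, after the triples, and after the quadruples.

**Lemma 1** ([3]). *Once $z$ has been scanned, $\mathrm{mst}_{u_D}(z)\le c(z)$. The final list satisfies*
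$$c(\Lambda)+\mathrm{mst}(D_0/\Lambda)\le \frac{m_2}2+\frac{m_3}6+\frac{m_4}3 .$$

**Proof.** The edges of the $j$th addition weigh $c(z_j)-(|z_j|-2)g_j$ in total. Bottleneck weights never increase, so the first claim follows. By (1), this addition lowers $\mathrm{mst}(D)$ by at least $(|z_j|-1)g_j$.

During selection, $c(\Lambda)+\mathrm{mst}(D_j/\Lambda)$ starts at $m_4$. In passing from $j$ to $j-1$ it grows by at most $(|z_j|-2)g_j$. If $z_j$ is accepted, this is the cost of paying $c(z_j)$ in place of the added edges. Otherwise the MST uses at most $|z_j|-2$ of them, and raising their weights by $g_j$ makes them redundant. The final value is therefore at most $m_4+\frac12(m_2-m_3)+\frac23(m_3-m_4)$. ♦

## 3 The Combined Algorithm

The *loss* $l(\tau)$ of a $k$-tree $\tau$ is the least length of a subforest that joins every Steiner point to a leaf. Let $d^*(z)$ be the minimum of $d(\tau)+l(\tau)$ over the trees on $z$.

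The algorithm CA(4,4) of [11] first runs the heuristic with prices $d^*$. It adds the Steiner points of the selected trees to $S$, obtaining $S'$. It then runs the heuristic on $S'$ with prices $d$.

**Remark 1.** Each accepted tuple $z$ removes $|z|-1$ vertices by contraction and has $|z|-2$ Steiner points, so $|S'|<2|S|$. For a fixed topology and subforest, $d+l$ is a tree length with some edges counted twice, so $d^*$ is computed in the same way as $d$. Thus, as noted in [11], CA(4,4) has the same order of runtime as one run of the heuristic.

For $r=2,3,4$, call weights $u$ *$r$-admissible* if $\mathrm{mst}_u(z)\le d(z)$ whenever $|z|\le r$. Call them *$*$-admissible* if $\mathrm{mst}_u(z)\le d^*(z)$ whenever $|z|\le4$. In every case $u\le d$. For $r\in\{2,3,4,*\}$, let $t_r$ be the supremum of $\mathrm{mst}_u(S)$ over all $r$-admissible $u$. Our $t_*$ plays the role of $t^4$ in [11].

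**Lemma 2** ([11]). *The output of CA(4,4) has length at most $(2t_2+t_*+t_3+2t_4)/6$.*

**Proof.** Let $L$ be the total loss of the trees selected in the first run. In that run $m_3\le m_2=t_2$ and $m_4\le t_*$. Its output spans $S'$, so Lemma 1 gives
$$\mathrm{mst}_d(S')+L\le(2t_2+t_*)/3 .$$
In the second run, after the $r$-tuples are scanned, $u_D$ is $r$-admissible on $S$. The loss forests attach the rest of $S'$ to $S$ at cost at most $L$. Hence $m_r\le t_r+L$ for $r=3,4$. By Lemma 1 the output has length at most $\frac12(\mathrm{mst}_d(S')+L)+\frac16t_3+\frac13t_4$. ♦

Tuples $z_i$ form a *hypertree* if they connect $S$ and $\sum(|z_i|-1)=|S|-1$. Their spanning trees then unite to a spanning tree of $S$, so
$$\mathrm{mst}_u(S)\le\sum_i\mathrm{mst}_u(z_i).\tag{2}$$
Splitting an optimal Steiner tree at its terminals gives its *full components*, whose terminal sets form a hypertree. By (2), it suffices to prove the bounds on the $t_r$ below for a single full component, of length $s$.

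## 4 Steiner Trees in Graphs

**Theorem 1.** *In every metric, $t_2\le2s$, $t_3\le\frac53s$, $t_4\le\frac32s$ and $t_*\le\frac{13}7s$.*

The first three bounds are known [3, 18], as is the method of cutting a binary tree into pieces [5, 8]. Random choices of children also appear in [6].

**Proof.** By suppressing vertices of degree two and inserting edges of length zero, make the component a rooted tree in which every inner vertex has two children. Its leaves are the terminals. Let $\pi(v)$ be the length of a shortest downward path from $v$ to a leaf, with ties broken consistently. For inner $v$, summing over its two children $w$ gives $2\pi(v)\le\sum_w(d(v,w)+\pi(w))$. Summing over $v$, we get
$$\sum_v\pi(v)\le s.\tag{3}$$

Partition the inner vertices into connected *pieces*, and call the highest vertex of a piece its *top*. For a piece of $j$ vertices, take the edges to all their children. Extend the $j+1$ edges that leave the piece by shortest downward paths. After suppressing vertices of degree two, this is a $(j+1)$-tree whose Steiner points are the vertices of the piece other than its top.

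These tuples connect all leaves below each top, by induction from the bottom. There are $|S|-1$ inner vertices, so the tuples form a hypertree. The total length of the trees is at most
$$s+\sum_{v\text{ a non-root top}}\pi(v).\tag{4}$$
Take as tops the root and the inner vertices in the best class of depths modulo $r$. By (3), we obtain trees with at most $2^r$ leaves each and total length at most $(1+1/r)s$. For $r=1,2$, inequality (2) gives the bounds on $t_2$ and $t_4$.

For $t_*$, label the root $1,2,3$ with probabilities $\frac47,\frac27,\frac17$. An inner vertex with label $i<3$ gives label $i+1$ to a uniformly random child. All other children get label 1. Every vertex then has the same label distribution as the root.

Put each non-root inner vertex with label 2 or 3 in the piece of its parent. The pieces are paths of at most three vertices, and the expectation of (4) is at most $s+\frac47s$. If a piece has Steiner points, then it contains a vertex $v$ with label 2. Let $w$ be the child of $v$ with label 3. The Steiner points lie in $\{v,w\}$, so the loss is at most $d(v,w)+\pi(w)$. Each $w$ has label 3 with probability $\frac17$, so by (3) the expected total loss is at most $\frac27s$. Hence $t_*\le(1+\frac47+\frac27)s$.

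The same construction with two labels and probabilities $\frac23,\frac13$ gives $t_3\le(1+\frac23)s$. ♦

Lemma 2 now yields the first main result.

**Theorem 2.** *For NSP, CA(4,4) has performance ratio at most $\frac16\left(4+\frac{13}7+\frac53+3\right)=\frac{221}{126}<\frac{253}{144}$.* ♦

For completeness we also cover the ratio announced in [11] for large components. The following argument is not used later. It combines loss contraction [15], in the threshold form of [7], with decreasing weights on the loss as in [9].

**Theorem 3.** *NSP has a polynomial-time algorithm with performance ratio below $1.644$.*

**Proof.** Start from $D=D_0$ and make three passes, with $\beta=\frac73,\frac53,\frac43$, over all $k$-trees with $k\le2^r$. If a tree $\tau$ on $z$ satisfies $\mathrm{mst}_{u_D}(z)>d(\tau)+(\beta-1)l(\tau)$, buy a minimal loss forest of $\tau$. Contracting that forest turns $\tau$ into a spanning tree of $z$ of weight $d(\tau)-l(\tau)$, which we add to $D$. By (1), $\mathrm{mst}(D)$ falls by at least $\beta l(\tau)$. The bought forests and the edges corresponding to the final MST connect $S$.

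Let $\mu_i$ be $\mathrm{mst}(D)$ after pass $i$, so $\mu_0\le2s$. After a pass, no tree satisfies its test. The trees in the proof of Theorem 1 have $l\le d/2$, since each Steiner point can take its shorter downward edge [11]. Thus (2) gives $\mu_i\le\frac{1+\beta_i}2(1+\frac1r)s$. The output has length at most
$$\mu_3+\sum_{i=1}^3\frac{\mu_{i-1}-\mu_i}{\beta_i}=\tfrac37\mu_0+\tfrac6{35}\mu_1+\tfrac3{20}\mu_2+\tfrac14\mu_3\le\tfrac{1373}{840}\left(1+\tfrac1r\right)s .$$
Take $r=200$. ♦

## 5 Rectilinear Steiner Trees

Hwang [10] (see also [14]) proved that there is an optimal tree in which every full component has the following form, up to symmetries of the axes. A horizontal segment runs to the right from a terminal. Vertical segments join it to terminals lying alternately above and below it, the last of them at its right end. One further horizontal segment may run to the right from a point of the last vertical segment to a terminal. Zero lengths are allowed.

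We first remove the corner. Suppose the last vertical segment rises from $(\xi,0)$. Let $\eta$ be the height of the further segment, or of the last terminal if there is no further segment. Lay the part between heights $0$ and $\eta$ flat along the axis, translating what lies beyond it by $(\eta,-\eta)$. The length is unchanged. The map
$$(x,y)\mapsto(x-\varphi(x),\,y+\varphi(x)),\qquad\varphi(x)=\min\{\eta,\max\{0,x-\xi\}\},$$
takes the new terminals to the old ones. It increases no $L_1$ distance, because it shortens a horizontal difference by $|\Delta\varphi|$ and lengthens the vertical one by at most that much. So weights admissible for the old terminals are admissible for the new ones.

We may therefore assume that the terminals are
$$p_i=(x_i,(-1)^ib_i),\qquad x_0\le\dots\le x_n,\quad b_i\ge0,\quad b_0=b_n=0,$$
and that $s=A+B$, where $A=x_n-x_0$ and $B=\sum b_i$.

**Theorem 4.** *In the rectilinear plane, $t_*\le\frac75s$ and $2t_2+t_*+t_3+2t_4\le\frac{38}5s$.*

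**Proof.** If $n\le2$, then $t_3,t_4\le s$ and $t_*\le t_2\le\frac43s$, which suffices. Let $n\ge3$.

The *link* $e=p_{i-1}p_i$ has width $a_e=x_i-x_{i-1}$ and height $h_e=b_{i-1}+b_i$. The links form a path of length $A+2B$. We bound from below the savings
$$\sigma_r=A+2B-t_r,\qquad r\in\{2,3,4,*\}.$$

Order the links by height, breaking ties so that the two end links come first among equals. The words *lower* and *higher* refer to this order. Each end link is lower than its neighbor. A *peak* is a link higher than both its neighbors, which are its *flanks*. A link that is neither a peak nor a flank is *free*.

For each free link choose a higher neighbor, its *partner*. A partner is not a peak, so its other neighbor is higher still. Hence distinct free links have distinct partners, and each partner is a flank of at most one peak.

Put $g_e=\max\{0,h_e-a_e\}$. Let $G$ be the sum of $g_e$ over all non-peaks, and let $X$ and $H$ be the total width and height of the peaks. The link heights sum to $2B$ and no two peaks share a terminal, so
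$$G-X\ge2B-H-A,\qquad H\le B.\tag{5}$$

*Replacements.* Let $e$ and $f$ be neighbors, with $e$ lower.

**(a)** The third side of their triangle has length $a_e+a_f+h_f-h_e$. Putting it in place of $f$, when it is shorter, saves $g_e$ in any $\sigma_r$.

**(b)** Their three terminals have a 3-tree of length $a_e+a_f+h_f$. Replacing both links by an MST of this triple saves at least $h_e$ in $\sigma_3$ or $\sigma_4$.

Next consider a peak $q_1q_2$ of width $a$ and height $h$, with flanks $e=q_0q_1$ and $e'=q_2q_3$. Put $g=\max\{g_e,g_{e'}\}\le h$ and $y=h_e+h_{e'}-h$. Then $y\ge0$, since it is the sum of the $b$-values of $q_0$ and $q_3$. The four terminals are joined to the corners of an $a\times y$ rectangle by *legs* of lengths $a_e$, $h-h_{e'}$, $h-h_e$ and $a_{e'}$.

```
             q1
             |
             +-------+----- q3
           y |       |
    q0 ------+-------+
                 a   |
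                     q2
```

This configuration is familiar from proofs of the ratio $3/2$ [10, 16], and the loss estimate in (d) below is essentially that of Case 1 in [11].

Let $P$ be the sum of the legs and $\ell$ the shortest one. The three links have total length $P+a+2y+h$. Three of the pairs of legs have sums $h-(h_e-a_e)$, $h-(h_{e'}-a_{e'})$ and $h-y\le h$. Therefore $2\ell\le h-g$. Replacing the three links by an MST of $z=\{q_0,q_1,q_2,q_3\}$ gives the following savings.

**(c)** In $\sigma_4$, at least $h+\max\{0,y-a\}$. Use the legs and the three shortest sides of the rectangle.

**(d)** In $\sigma_*$, at least $h-a-\ell\ge\frac12(h+g)-a$. Use the legs, both vertical sides, and the horizontal side that meets the shortest leg. This 4-tree has length at most $P+a+2y$ and loss at most $a+\ell$.

**(e)** In $\sigma_3$, at least $h-\frac\ell2+\frac{y-a}2\ge\frac{3h+g}4+\frac{y-a}2$. Write $z=\{o,p,q,v\}$, where $o$ has the shortest leg. The three triples containing $o$ have 3-trees of total length $2P+\ell+3(a+y)$. Root the MST of $\{o,p,q\}$ at $o$. Add the parent edge of $p$ to the MST of $\{o,q,v\}$, and that of $q$ to the MST of $\{o,p,v\}$. This turns the three MSTs into two spanning trees of $z$, and we take the lighter.

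Replacements that remove disjoint sets of links can be made together, and their savings add. Indeed, the number of edges is unchanged, and the ends of every link stay connected, by induction from the lowest link upward. Note that (a) removes only $f$ and is allowed even if another replacement removes $e$.

**Claim 1.** $5\sigma_*\ge2(G-X)+H$.

*Proof.* Number the peaks from left to right and build five trees. Use (d) at the odd peaks in two of them and at the even peaks in two others. Peaks of the same parity share no flank. In its remaining three trees, each peak undergoes (a) with its better flank. A peak thus saves a total of at least
$$h-2a+4g\ge h-2a+2g_e+2g_{e'}.$$
The partner of a free link $e$ is still present in at least three trees. Applying (a) there saves at least $3g_e$. Summing over peaks and free links proves the claim. ♦

**Claim 2.** $2\sigma_2+\sigma_3+2\sigma_4\ge\frac65(G-X+B)+\frac75H$.

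*Proof.* A *chain* is a maximal run of links of the form flank, peak, flank, …, peak, flank. Define $G',X',H',B'$ like $G,X,H,B$, using only the links and terminals of one chain. Its flanks cover each of its terminals once, so their heights sum to $B'\ge H'$. We show that the chain contributes at least $\frac65(G'-X'+B')+\frac75H'$ to the left side.

If it has one peak, use (a) for $\sigma_2$, (e) for $\sigma_3$ and (c) for $\sigma_4$. Since $2\max\{0,y-a\}\ge\frac7{10}(y-a)$ and $g\le h$, the contribution is at least
$$\tfrac94g+\tfrac{11}4h+\tfrac65(y-a)\ \ge\ \tfrac65(2g-a+h+y)+\tfrac75h .$$
This suffices, as $G'\le2g$ and $B'=h+y$.

Suppose it has at least two peaks, and so at least three flanks. If any one flank is left out, the others can be matched to adjacent peaks. So (a) saves at least $\frac23G'$ in $\sigma_2$, and (b) saves at least $\frac23B'$ in $\sigma_3$. For $\sigma_4$, use (c) at the narrowest peak, saving at least $h_e+h_{e'}-a$. Pair the remaining links of the chain and use (b). Together these save at least $B'-X'/2$. The contribution is at least $\frac43G'+\frac83B'-X'$, which suffices because $\frac83>\frac65+\frac75$.

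It remains to account for the free links and for the terminals in no chain. For $\sigma_2$ we have removed only peaks, so (a) applies to every free link $e$ and its partner. This contributes $2g_e$. If $p_i$ with $0<i<n$ lies in no chain, both its links are free, and (b) on them saves at least $b_i$. For $\sigma_3$ and $\sigma_4$, do this for all such even $i$ or all such odd $i$, whichever is better. This contributes at least $\frac32$ times the sum of $b_i$ over all terminals in no chain. Both $2$ and $\frac32$ exceed $\frac65$. ♦

By (5), the two claims give
$$5\sigma_*\ge4B-H-2A,\qquad 5(2\sigma_2+\sigma_3+2\sigma_4)\ge18B+H-6A .$$
The first inequality and $H\le B$ yield $5t_*\le7(A+B)$. In their sum $H$ cancels, and
$$5(2t_2+t_*+t_3+2t_4)\le30(A+2B)-(22B-8A)=38(A+B).\qquad♦$$

Lemma 2 now yields the second main result.

**Theorem 5.** *For RSP, CA(4,4) has performance ratio at most $\frac{19}{15}$.* ♦

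## 6 Open Problems

We do not know the exact performance ratio of CA(4,4) for either problem. Several estimates in Claim 2 have slack. Does $2t_2+t_*+t_3+2t_4\le\frac{15}2s$ hold in the rectilinear plane? By Lemma 2 this would give the ratio $5/4$.

## References

[1] S. Arora. *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems.* J. ACM 45: 753–782, 1998.

[2] P. Berman, U. Fößmeier, M. Karpinski, M. Kaufmann, A. Zelikovsky. *Approaching the 5/4-approximation for rectilinear Steiner trees.* LNCS 855: 60–71, 1994.

[3] P. Berman, V. Ramaiyer. *Improved approximations for the Steiner tree problem.* Proc. SODA, 325–334, 1992.

[4] S. Beyer, M. Chimani. *Strong Steiner tree approximations in practice.* arXiv:1409.8318.

[5] A. Borchers, D.-Z. Du. *The k-Steiner ratio in graphs.* SIAM J. Comput. 26: 857–869, 1997.

[6] J. Byrka, F. Grandoni, T. Rothvoß, L. Sanità. *Steiner tree approximation via iterative randomized rounding.* J. ACM 60, 2013.

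[7] D. Chakrabarty, J. Könemann, D. Pritchard. *Hypergraphic LP relaxations for Steiner trees.* arXiv:0910.0281.

[8] D.-Z. Du, Y. Zhang, Q. Feng. *On better heuristic for Euclidean Steiner minimum trees.* Proc. FOCS, 431–439, 1991.

[9] S. Hougardy, H. J. Prömel. *A 1.598 approximation algorithm for the Steiner problem in graphs.* Proc. SODA, 1999.

[10] F. K. Hwang. *On Steiner minimal trees with rectilinear distance.* SIAM J. Appl. Math. 30: 104–114, 1976.

[11] M. Karpinski, A. Zelikovsky. *1.757 and 1.267-approximation algorithms for the network and rectilinear Steiner tree problems.* ECCC TR95-003, 1995. Journal version: *New approximation algorithms for the Steiner tree problems*, J. Comb. Optim. 1: 47–65, 1997.

[12] A. Li, J. Zeng, I. Zhang, S. Zhang. *An improved Steiner tree approximation algorithm.* arXiv:2612.27841, 2026.

[13] H. J. Prömel, A. Steger. *A new approximation algorithm for the Steiner tree problem with performance ratio 5/3.* J. Algorithms 36: 89–101, 2000.

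[14] D. S. Richards, J. S. Salowe. *A simple proof of Hwang's theorem for rectilinear Steiner minimal trees.* Ann. Oper. Res. 33, 1991.

[15] G. Robins, A. Zelikovsky. *Tighter bounds for graph Steiner tree approximation.* SIAM J. Discrete Math. 19: 122–134, 2005.

[16] J. S. Salowe. *A simple proof of the planar rectilinear Steiner ratio.* Oper. Res. Lett. 12, 1992.

[17] V. Traub, R. Zenklusen. *Local search for weighted tree augmentation and Steiner tree.* Proc. SODA, 2022. arXiv:2107.07403.

[18] A. Zelikovsky. *An 11/6-approximation algorithm for the network Steiner problem.* Algorithmica 9: 463–470, 1993.
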